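\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Error bounds and convergence orders for a structured modified Newton approach in interior-point methods for degenerate quadratic programming}
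\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ek and Forsgren have proposed an interior-point iteration for quadratic programs in which a factorized Jacobian is kept and only $r$ of its $m$ complementarity rows are refreshed per iteration. Their main theorem bounds the error of the first modified Newton direction under strict complementarity, linear independence of the active constraints and second-order sufficiency. We prove a bound that holds at every iteration and, for convex problems, needs none of these three conditions. The error is measured transversally to the solution set, and the stored rows are rescaled if strict complementarity fails. Examples show that neither provision can be omitted. The bound is of order $\mu_{k-q+1}\mu_k^\nu$, where $\mu_k$ is the barrier parameter, $q=\lceil m/r\rceil$, and $\nu$ is $1$ with strict complementarity and $1/2$ without. Every rank $r\ge1$ gives local superlinear convergence without refactorization, with the order $\tau>1$ that solves $\tau^q=\nu\tau^{q-1}+1$. As functions of $q$ and $\nu$, the bound and the order are sharp, however the rows are selected. If predicted rows are stored in place of current ones, then rank one gives Q-quadratic convergence.
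\end{abstract}

\section{Introduction}
We study primal-dual interior-point methods for the quadratic program
\begin{equation}\tag{IQP}\label{IQP}
\text{minimize}\quad \tfrac12x^THx+c^Tx\qquad\text{subject to}\quad Ax\ge b,
\end{equation}
with $H\in\R^{n\times n}$ symmetric and $A\in\R^{m\times n}$. Only $m$ rows of the Newton matrix depend on the iterate, one for each pair of a multiplier and a slack. Ek and Forsgren \cite{EF} refresh the $r$ rows that have changed most, so that a new factorization is replaced by an update of rank $r$.

Their main result \cite[Theorem~3.1]{EF} concerns a Newton step that reduces the barrier parameter from $\mu$ to $\sigma\mu$, followed by a modified Newton step with parameter $\sigma^+\sigma\mu$. It states that the modified direction $\Delta z^+$ and the Newton direction $\Delta\hat z^+$ satisfy
\begin{equation}\label{EFbound}
\|\Delta\hat z^+-\Delta z^+\|=\cO\big((1-\sigma^+)\mu^2+\mu^3\big).
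\end{equation}
The proof requires a nonsingular Jacobian at the solution, and therefore assumes strict complementarity, linear independence of the active constraints and second-order sufficiency. Only the first modified step is covered, and the rank affects only the constant, so that $r=0$ gives the same order. The convergence results of \cite{EF} are for a fixed barrier parameter and sufficiently large ranks.

We extend \eqref{EFbound} to all iterations and to degenerate problems. The setting contains that of \cite{EF}, as well as every convex problem with a barrier trajectory and nonsingular Newton systems. Put $q=\lceil m/r\rceil$, and let $\nu=1$ if strict complementarity holds and $\nu=1/2$ otherwise.
\begin{itemize}
\item Near the trajectory, the error at iteration $k$ is $\cO(\mu_{k-q+1}\mu_k^\nu)$, uniformly in $k$, apart from a component parallel to the solution set (Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}). For this we rescale the stored rows, which changes only the right-hand side of the linear system.
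\item For every $r\ge1$, one solve and one rank-$r$ update per iteration give local convergence with the order $\tau>1$ defined by $\tau^q=\nu\tau^{q-1}+1$ (Theorem~\ref{thm:conv}). Under strict complementarity, and so for degenerate linear programs, this is also true for the unaltered matrices of \cite{EF}.
\item As functions of $q$ and $\nu$, neither the bound nor the order can be improved by another selection of rows (Proposition~\ref{prop:sharp}). Storing predicted rows removes the restriction on the order, and then $r=1$ gives Q-quadratic convergence (Proposition~\ref{prop:ahead}).
\end{itemize}

Partial updating goes back to Karmarkar \cite{Kar} and Gonzaga \cite{Gon}, and Sturm and Zhang \cite{SZ} change a single scaling factor per iteration. These works concern polynomial complexity. Gondzio and Sobral \cite{GS1,GS2} study Broyden updates of the Jacobian, and Arrizabalaga and Manchester \cite{AM} reuse factorizations in a reformulated system, subject to a residual test. With a new factorization at each iteration, quadratic convergence is known for monotone complementarity problems with a strictly complementary solution \cite{YA}. Without such a solution, superlinear convergence was obtained by Mizuno \cite{Miz}, and order $3/2$ by Sturm \cite{Stu}. The orders $2$ and $3/2$ are the values of $\tau$ for $r=m$. The closest local results known to us are those of Gonzaga and Bonnans \cite{GB} and Wright and Zhang \cite{WZ}, who take a bounded number of simplified Newton steps per factorization. There all rows come from one iterate. Here the rows have different ages, and the corresponding barrier parameters may differ by unbounded factors. We handle this with the uniform bound on weighted least-squares operators \cite{Ste,Tod}, which Forsgren and Sporre \cite{FS} applied to the Newton equations of convex quadratic programming. For $\nu=1$, the equation for $\tau$ is familiar from sequential secant methods for nonsingular equations \cite{OR}.

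Section~\ref{sec:back} gives the setting and a replacement for the bound on the inverse Jacobian. The error bounds and the convergence results are in Section~\ref{sec:main}, their sharpness is shown in Section~\ref{sec:sharp}, and Section~\ref{sec:conc} concludes. Longer proofs are collected in the Appendix.

\subsection{Notation}
Unmarked norms are Euclidean, $e$ is the vector of ones and $e_i$ is a unit vector. For $z=(x,\lambda,s)$ we write $z_{[i]}=(\lambda_i,s_i)$, and likewise $d_{[i]}=(d_{\lambda,i},d_{s,i})$ for a direction $d=(d_x,d_\lambda,d_s)$. Directions computed with the exact Jacobian carry a hat. Constants in $\cO$, $\Omega$ and $\Theta$ may depend on the problem, on the reference solution and on the neighborhood constants, but not on the iteration or on the barrier parameters. We set $q=\infty$ for $r=0$, and $\mu_j=\mu_0$ for $-\infty\le j<0$.

\section{Background}\label{sec:back}
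With $S=\diag(s)$ and $\Lambda=\diag(\lambda)$, let
\[
F_\mu(z)=\begin{pmatrix}Hx+c-A^T\lambda\\ Ax-s-b\\ \Lambda Se-\mu e\end{pmatrix},\qquad
F'(z)=\begin{pmatrix}H&-A^T&0\\ A&0&-I\\ 0&S&\Lambda\end{pmatrix}.
\]
We call $z$ \emph{feasible} if the first two blocks of $F_\mu(z)$ vanish, \emph{interior} if $\lambda,s>0$, and a \emph{KKT point} if $F_0(z)=0$ and $\lambda,s\ge0$. For a KKT point $z^*$ put
\[
\cA=\{i:\lambda_i^*>0\},\qquad \cI=\{i:s_i^*>0\},\qquad \cJ=\{i:\lambda_i^*=s_i^*=0\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The vector $z^*$ is a KKT point, $\ker H\cap\ker A=\{0\}$, and $H_\rho=H+\rho A_\cA^TA_\cA$ is positive semidefinite for some $\rho\ge0$.
\end{assumption}

If the kernel condition fails, then $F'(z)$ is singular for every $z$. The last condition holds with $\rho=0$ for convex problems. The assumptions of \cite{EF} imply Assumption~\ref{ass}, since $H_\rho$ is positive definite for large $\rho$ when $H$ is positive definite on $\ker A_\cA$.

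Let $\nu=1$ if $\cJ=\emptyset$ and $\nu=1/2$ otherwise, and define
\[
\pi_i=\begin{cases}1&i\in\cA,\\ 1/2&i\in\cJ,\\ 0&i\in\cI,\end{cases}\qquad
w_i(z)=\begin{cases}s_i/\lambda_i&i\in\cA\cup\cJ,\\ \lambda_i/s_i&i\in\cI,\end{cases}\qquad
\omega(z)=\max_{i\notin\cJ}w_i(z),
\]
where an empty maximum is zero. The entries $s_i$, $i\in\cA\cup\cJ$, and $\lambda_i$, $i\in\cI\cup\cJ$, are called \emph{small}, and the other entries of $\lambda$ and $s$ are called \emph{large}. The same names are used for the corresponding entries of a direction. Define the subspaces
\begin{gather*}
\cL=\{d: Hd_x=A^Td_\lambda,\ Ad_x=d_s\},\qquad
\cL_1=\{d\in\cL: d_{s,\cA}=0,\ d_{\lambda,\cI}=0\},\\
\cT=\{d\in\cL:\text{all small entries of $d$ vanish}\}.
\end{gather*}
The feasible points form $z^*+\cL$. Since $z^*+t$ is a KKT point for all sufficiently short $t\in\cT$, we have $\cT=\{0\}$ if $z^*$ is an isolated KKT point, as it is in \cite{EF}. The distance from a vector to the kernel of a linear map is at most a constant times the norm of its image. Hence the vector $d_{\rm sm}$ of small entries satisfies
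\begin{equation}\label{dist}
\|d_{\rm sm}\|\le\dist(d,\cT)=\cO(\|d_{\rm sm}\|),\qquad d\in\cL.
\end{equation}

\begin{definition}[Neighborhoods]
Let $K\ge1$ and $0<\mu\le1$. The set $\cN(\mu,K)$ consists of the feasible $z$ with
\[
K^{-1}\le s_i/\mu^{\pi_i}\le K,\qquad K^{-1}\le\lambda_i/\mu^{1-\pi_i}\le K,\qquad i=1,\dots,m.
\]
The set $\cC(K)$ consists of the interior $z$, feasible or not, whose large entries are at least $1/K$ and which satisfy $w_i\le K$ for all $i$, $w_i\ge1/K$ for $i\in\cJ$, and $2\rho w_i\le1$ for $i\in\cA$.
\end{definition}

A vector assembled from pairs of different members of $\cC(K)$ is again in $\cC(K)$. Put $\hat\mu(K)=1/(2(1+\rho)K^4)$. For $\mu\le\hat\mu(K)$ we have $\cN(\mu,K)\subset\cC(K^2)$, and every $z\in\cN(\mu,K)$ reveals the partition through
\begin{equation}\label{partition}
\cA=\{i:s_i<\sqrt\mu\,\lambda_i\},\qquad \cI=\{i:\lambda_i<\sqrt\mu\,s_i\}.
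\end{equation}
For $z\in\cN(\mu,K)$, orthogonal decomposition along $\cT\subset\cL_1\subset\cL$ gives
\begin{equation}\label{decomp}
z=z^*+t+u+v,\qquad t\in\cT,\quad u\in\cL_1,\quad v\in\cL,\qquad \|u\|=\cO(\mu^\nu),\quad\|v\|=\cO(\mu).
\end{equation}
Indeed, $\|u\|\le\dist(z-z^*,\cT)$ and $\|v\|=\dist(z-z^*,\cL_1)=\cO(\|(s_\cA,\lambda_\cI)\|)$.

The next two lemmas show that the hypotheses used later hold near the barrier trajectory. Estimates of this kind are well known, see \cite{MW1,MT}, and short proofs are included for completeness.

\begin{lemma}\label{lem:wide}
Suppose that $H$ is positive semidefinite and that a feasible interior point exists. Choose $z^*$ in the relative interior of the convex set of KKT points. For each $\kappa\ge1$ there is a $K$ such that $\cN(\mu,K)$, $0<\mu\le1$, contains all feasible interior $z$ with $\mu/\kappa\le\lambda_is_i\le\kappa\mu$, $i=1,\dots,m$.
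\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}\label{lem:ratio}
Let $z\in\cN(\mu,K)$ and $z'\in\cN(\mu',K)$ with $\mu'\le\mu$. Suppose that the products $\lambda_is_i$, $i\in\cJ$, differ from one another by $\cO(\mu^{3/2})$, and likewise for $z'$ and $\mu'$. Then $|w_i(z)-w_i(z')|=\cO(\sqrt\mu)$ for $i\in\cJ$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The following result originates with Dikin.

\begin{lemma}\label{lem:DST}
If $G$ has full column rank, then $(G^TWG)^{-1}G^TW$ is bounded as $W$ ranges over the positive definite diagonal matrices.
\end{lemma}
\begin{proof}See \cite{Ste,Tod} or \cite{FS}.\end{proof}

Under Assumption~\ref{ass}, $F'(z)^{-1}$ need not be bounded near $z^*$. The next lemma takes the place of such a bound. It places no restriction on the relative sizes of the products $\lambda_is_i$.

\begin{lemma}\label{lem:key}
For each $K$ there is an $M$ such that, for all $z\in\cC(K)$, the matrix $F'(z)$ is nonsingular and the solution of $F'(z)d=(0,0,h)$ satisfies
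\begin{align}
\dist(d,\cT)&\le M\,\big\|\big(h_i/\max\{\lambda_i,s_i\}\big)_{i=1}^m\big\|,\label{keymax}\\
\|d\|&\le M\,\big\|\big(h_i/\min\{\lambda_i,s_i\}\big)_{i=1}^m\big\|.\label{keymin}
\end{align}
\end{lemma}
\begin{proof}
Let $P$ be diagonal with ones on $\cA$ and zeros elsewhere. Put $\lambda'=\lambda-\rho Ps$ and $d'_\lambda=d_\lambda+\rho Pd_s$. Then $\lambda/2\le\lambda'\le\lambda$, and the system is equivalent to
\[
H_\rho d_x=A^Td'_\lambda,\qquad Ad_x=d_s,\qquad Sd'_\lambda+\Lambda'd_s=h.
\]
Write $H_\rho=R^TR$ and $W=S^{-1}\Lambda'$. The matrix $(A^T\ R^T)^T$ has full column rank by Assumption~\ref{ass}. Lemma~\ref{lem:DST}, with weights $\diag(W,I)$, shows that $X=(H_\rho+A^TWA)^{-1}A^TW$ exists and is bounded independently of $z$. Elimination gives the unique solution
\[
d_x=X(\Lambda')^{-1}h,\qquad d_s=Ad_x,\qquad d'_\lambda=(I-X^TA^T)S^{-1}h.
\]
This proves nonsingularity and \eqref{keymin}.

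Let $\delta$ be the norm on the right of \eqref{keymax}. By \eqref{dist} it suffices to bound the small entries of $d$ by $\cO(\delta)$, and by linearity it suffices to treat two cases. If $h$ is supported on $\cA\cup\cJ$, then $\|(\Lambda')^{-1}h\|\le2K\delta$, so $\|d_s\|=\cO(\delta)$. For $i\in\cI\cup\cJ$ the last block equation then gives $|d_{\lambda,i}|\le|h_i|/s_i+K|d_{s,i}|=\cO(\delta)$. If $h$ is supported on $\cI$, then $\|S^{-1}h\|\le K\delta$, so $\|d'_\lambda\|=\cO(\delta)$. Here $d_{\lambda,i}=d'_{\lambda,i}$ for $i\in\cI\cup\cJ$, and $|d_{s,i}|\le2K|d'_{\lambda,i}|$ for $i\in\cA\cup\cJ$.
\end{proof}

\section{A scaled structured modified Newton approach}\label{sec:main}
We begin with a single iteration. Let $z$ be the current point, and let a factorization of $F'(\bar z)$ be available for a vector $\bar z$ of stored pairs. The modified Jacobian is
\[
B=F'(\tilde z),\qquad \tilde z_{[i]}=\theta_i\bar z_{[i]},\qquad i=1,\dots,m.
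\]
The \emph{unscaled} matrix, with $\theta_i=1$, is that of \cite{EF}. The \emph{scaled} matrix has
\begin{equation}\label{theta}
\frac1{\theta_i}=\pi_i\frac{\bar\lambda_i}{\lambda_i}+(1-\pi_i)\frac{\bar s_i}{s_i},
\end{equation}
where $\pi_i$ is found from \eqref{partition}. This choice makes the $i$th complementarity row exact on $((1-\pi_i)\lambda_i,\pi_is_i)$, which is the expected direction of motion of the $i$th pair. With $w_i=w_i(z)$, $\bar w_i=w_i(\bar z)$ and $\gamma_i=(w_i-\bar w_i)/(w_i+\bar w_i)$, the scaled pairs are
\begin{equation}\label{scaled}
(\tilde\lambda_i,\tilde s_i)=\begin{cases}(\lambda_i,\ \bar w_i\lambda_i)&i\in\cA,\\ ((1+\gamma_i)\lambda_i,\ (1-\gamma_i)s_i)&i\in\cJ,\\ (\bar w_is_i,\ s_i)&i\in\cI.\end{cases}
\end{equation}
For both matrices, $z,\bar z\in\cC(K)$ implies $\tilde z\in\cC(K)$.

The rows of $E=F'(z)-B$ have disjoint supports, so $\|E\|=\max_i\epsilon_i$ with $\epsilon_i=\|z_{[i]}-\tilde z_{[i]}\|$. The \emph{rank-$r$ update} replaces $\bar z_{[i]}$ by $z_{[i]}$ for $r$ indices with the largest $\epsilon_i$, with ties broken arbitrarily. This is the selection rule of \cite[Proposition~3.2]{EF}. Directions are measured in the norm
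\[
\|d\|_z=\Big(\|d\|^2+\sum_{i\in\cJ}\big(d_{\lambda,i}/\lambda_i-d_{s,i}/s_i\big)^2\Big)^{1/2},
\]
which is the Euclidean norm under strict complementarity.

\begin{proposition}\label{prop:point}
Let $z,\bar z\in\cC(K)$ and let $M$ be given by Lemma~\ref{lem:key}. Let $B$ be scaled, or let $B$ be unscaled and $\cJ=\emptyset$. For any $f$, the solutions of $F'(z)\Delta\hat z=f$ and $B\Delta z=f$ satisfy
\[
\dist(\Delta\hat z-\Delta z,\cT)\le KM\,\|E\|\,\|\Delta\hat z\|_z.
\]
\end{proposition}
\begin{proof}
We have $F'(\tilde z)(\Delta z-\Delta\hat z)=E\Delta\hat z$, and this vector has the form $(0,0,h)$. For $i\notin\cJ$ it holds that $|h_i|/\max\{\tilde\lambda_i,\tilde s_i\}\le K\epsilon_i\|\Delta\hat z_{[i]}\|$. For $i\in\cJ$, \eqref{scaled} gives $h_i=\gamma_i(s_i\Delta\hat\lambda_i-\lambda_i\Delta\hat s_i)$, $\epsilon_i=|\gamma_i|\,\|z_{[i]}\|$ and $\max\{\tilde\lambda_i,\tilde s_i\}\ge\min\{\lambda_i,s_i\}$. Hence
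\[
|h_i|/\max\{\tilde\lambda_i,\tilde s_i\}\le\epsilon_i\,\big|\Delta\hat\lambda_i/\lambda_i-\Delta\hat s_i/s_i\big|.
\]
Now apply \eqref{keymax} at $\tilde z$.
\end{proof}

The proposition requires neither feasibility nor a small $\|E\|$. In the setting of \eqref{EFbound} we have $\cJ=\emptyset$ and $\cT=\{0\}$, and it is shown in \cite{EF} that $\|E\|=\cO(\mu)$ and $\|\Delta\hat z^+\|=\cO((1-\sigma^+)\mu+\mu^2)$. Thus \eqref{EFbound} is recovered. In the degenerate case the size of the direction needs a separate estimate. Define
\[
g(z;\alpha,\beta)=(0,0,g),\qquad g_i=\begin{cases}\alpha\lambda_is_i&i\notin\cJ,\\ 2\beta\lambda_is_i&i\in\cJ.\end{cases}
\]
For feasible $z$ it holds that
\begin{equation}\label{split}
F_{\sigma\mu}(z)=(1-\sigma)\,g(z;1,\tfrac12)+\sigma F_\mu(z).
\end{equation}

\begin{lemma}\label{lem:size}
Let $\mu\le\hat\mu(K)$, $z\in\cN(\mu,K)$, $\bar z\in\cC(K^2)$ and $\alpha,\beta\in[0,1]$. If $B$ is scaled and $B\Delta z=-g(z;\alpha,\beta)$, then
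\begin{equation}\label{size}
\|\Delta z\|=\cO(\mu^\nu),\qquad \|\Delta z_{[i]}+\beta z_{[i]}\|=\cO\big(|\alpha-\beta|\mu+\omega(\bar z)\sqrt\mu\big),\quad i\in\cJ.
\end{equation}
Moreover, for all $h\in\R^m$,
\begin{equation}\label{sizeN}
\|F'(z)^{-1}g(z;\alpha,\beta)\|_z=\cO(\mu^\nu),\qquad \|F'(z)^{-1}(0,0,h)\|_z=\cO(\|h\|/\mu).
\end{equation}
\end{lemma}
\begin{proof}
With $u$ and $v$ from \eqref{decomp}, put $y=\beta u+\alpha v\in\cL$. Then $\|y\|=\cO(\mu^\nu)$ and
\[
y_{s,i}=\alpha s_i\ \ (i\in\cA),\qquad y_{\lambda,i}=\alpha\lambda_i\ \ (i\in\cI),\qquad y_{[i]}=\beta z_{[i]}+(\alpha-\beta)v_{[i]}\ \ (i\in\cJ).
\]
By \eqref{scaled}, $d=\Delta z+y$ solves $Bd=(0,0,h')$ with
\[
h'_i=\begin{cases}\tilde s_iy_{\lambda,i}&i\in\cA,\\ (\alpha-\beta)(\tilde s_iv_{\lambda,i}+\tilde\lambda_iv_{s,i})&i\in\cJ,\\ \tilde\lambda_iy_{s,i}&i\in\cI.\end{cases}
\]
For $i\notin\cJ$, division of $|h'_i|$ by $\min\{\tilde\lambda_i,\tilde s_i\}$ gives $\cO(\mu^\nu)$, and division by $\max\{\tilde\lambda_i,\tilde s_i\}$ gives $\cO(\bar w_i\mu^\nu)$. For $i\in\cJ$ both quotients are $\cO(|\alpha-\beta|\mu)$. By Lemma~\ref{lem:key}, $\|d\|=\cO(\mu^\nu)$ and $\dist(d,\cT)=\cO(|\alpha-\beta|\mu+\omega(\bar z)\mu^\nu)$. Since $\|d_{[i]}\|\le\dist(d,\cT)$ for $i\in\cJ$, \eqref{size} follows.

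For $\bar z=z$ we have $B=F'(z)$ and $\omega(\bar z)=\cO(\mu)$. Then \eqref{size} shows that $\Delta\lambda_i/\lambda_i$ and $\Delta s_i/s_i$ both equal $-\beta+\cO(\sqrt\mu)$ for $i\in\cJ$, which gives the first part of \eqref{sizeN}. By Lemma~\ref{lem:key}, $F'(z)^{-1}(0,0,h)$ has norm $\cO(\|h\|/\mu)$ and small entries $\cO(\|h\|/\sqrt\mu)$, which gives the second part.
\end{proof}

We can now give the counterpart of \eqref{EFbound} for degenerate problems.

\begin{theorem}\label{thm:one}
Fix $K\ge1$ and $0<\sigma<1$. Let $z\in\cN(\mu,K)$ satisfy $\|F_\mu(z)\|\le K\mu^{1+\nu}$, and put $z^+=z-F'(z)^{-1}F_{\sigma\mu}(z)$. Let $B^+$ be the scaled matrix at $z^+$ after a rank-$r$ update of $\bar z=z$, $0\le r\le m$. For $0\le\sigma^+\le1$, let
\[
F'(z^+)\Delta\hat z^+=B^+\Delta z^+=-F_{\sigma^+\sigma\mu}(z^+).
\]
For sufficiently small $\mu$, the point $z^+$ is interior and
\[
\dist(\Delta\hat z^+-\Delta z^+,\cT)=\cO(\mu^{1+\nu}),
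\]
with a constant that may depend on $\sigma$. If $\cJ=\emptyset$, the same is true for the unscaled matrix.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{The error at a general iteration}
Consider points $z^0,z^1,\dots$ with parameters $\mu_0\ge\mu_1\ge\dots$. Set $\bar z^0=z^0$, and obtain $\bar z^k$ from $\bar z^{k-1}$ by the rank-$r$ update at $z^k$. Let $B^k$ be the matrix formed from $z^k$ and $\bar z^k$, and let $E^k=F'(z^k)-B^k$. For $j\le l$, denote by $\epsilon_i(j,l)$ the value of $\epsilon_i$ at $z^l$ when the stored pair is $z^j_{[i]}$. In particular, $\epsilon_i(j,j)=0$.

The update may pass over a row for arbitrarily many iterations. Nevertheless, the Jacobian error obeys the bound one would expect if all rows came from the last $q$ iterates.

\begin{lemma}\label{lem:greedy}
Suppose that $\Gamma_1,\Gamma_2\ge0$ satisfy $\epsilon_i(j,l')\le\Gamma_1\epsilon_i(j,l)+\Gamma_2\mu_l$ for all $i$ and all $j\le l\le l'\le k$. Then $\|E^k\|\le(1+\Gamma_1)\Gamma_2\,\mu_{k-q+1}$.
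\end{lemma}
\begin{proof}
Taking $l=j$ gives $\epsilon_i(j,l')\le\Gamma_2\mu_j$. Let $p=\max\{k-q+1,0\}$, and let $j$ be the last iteration up to $k$ at which pair $i$ was stored. If $j\ge p$, then $\epsilon_i(j,k)\le\Gamma_2\mu_p$. Otherwise $p\ge1$, and none of the $qr\ge m$ selections at iterations $p,\dots,k$ is $i$. Some other index $i'$ is therefore selected twice. Let $j'<l$ be two successive iterations in this range at which it is selected. Since $i'$ is preferred to $i$ at iteration $l$,
\[
\epsilon_i(j,l)\le\epsilon_{i'}(j',l)\le\Gamma_2\mu_p.
\]
Hence $\epsilon_i(j,k)\le\Gamma_1\Gamma_2\mu_p+\Gamma_2\mu_l\le(1+\Gamma_1)\Gamma_2\mu_p$.
\end{proof}

The following theorem is our main result. It does not depend on how the points are generated.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $0\le r\le m$, $q=\lceil m/r\rceil$ and $\hat\mu(K)\ge\mu_0\ge\mu_1\ge\dots>0$. Let $z^k\in\cN(\mu_k,K)$ be a finite or infinite sequence, and suppose that one of the following holds.
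\begin{itemize}
\item[(a)] The matrices are scaled, and $|w_i(z^l)-w_i(z^j)|\le K\sqrt{\mu_j}$ for $i\in\cJ$ and $j\le l$.
\item[(b)] The matrices are unscaled, $\cJ=\emptyset$, and $\|z^l-z^j\|\le K\mu_j$ for $j\le l$.
\end{itemize}
There is a constant $C$, depending only on $K$ and the problem, such that for every $k$ the matrix $B^k$ is nonsingular, $\|E^k\|\le C\mu_{k-q+1}$, and the solutions of $F'(z^k)\Delta\hat z^k=B^k\Delta z^k=f$ satisfy
\begin{equation}\label{mainrel}
\dist(\Delta\hat z^k-\Delta z^k,\cT)\le C\mu_{k-q+1}\|\Delta\hat z^k\|_{z^k}
\end{equation}
for every $f$. If $f=-F_{\sigma\mu_k}(z^k)$ with $0\le\sigma\le1$, then
\begin{equation}\label{mainabs}
\dist(\Delta\hat z^k-\Delta z^k,\cT)\le C\mu_{k-q+1}\big((1-\sigma)\mu_k^\nu+\sigma\delta_k\big),
\end{equation}
where $\delta_k=\|F_{\mu_k}(z^k)\|/\mu_k$. If $\cJ=\emptyset$ and $\cT=\{0\}$, one may take $\delta_k=\|F_{\mu_k}(z^k)\|$.
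\end{theorem}
\begin{proof}See Appendix.\end{proof}

Under strict complementarity the inequality in (a) is void. Under the assumptions of \cite{EF} the inequality in (b) is automatic after enlarging $K$, because \eqref{dist} gives $\|z^k-z^*\|=\cO(\mu_k)$. In that case \eqref{mainabs} extends both terms of \eqref{EFbound} to all iterations of the unaltered approach. For convex problems no hypothesis on the solution remains.

\begin{corollary}\label{cor:convex}
Let $H$ be positive semidefinite with $\ker H\cap\ker A=\{0\}$. Let $z^k$ be feasible interior points with $\|F_{\mu_k}(z^k)\|=\cO(\mu_k^{1+\nu})$, where $z^*$ is chosen as in Lemma~\ref{lem:wide}, $\mu_k$ is nonincreasing and $\mu_0$ is sufficiently small. With scaled matrices and $f=-F_{\sigma\mu_k}(z^k)$, $0\le\sigma\le1$,
\[
\dist(\Delta\hat z^k-\Delta z^k,\cT)=\cO(\mu_{k-q+1}\mu_k^\nu)\qquad\text{for all }k.
\]
\end{corollary}
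\begin{proof}
By Lemmas~\ref{lem:wide} and~\ref{lem:ratio}, case (a) of Theorem~\ref{thm:main} applies, and $\delta_k=\cO(\mu_k^\nu)$.
\end{proof}

\subsection{Convergence}
Next we show that the modified Newton steps themselves keep the iterates in the required neighborhoods. For prescribed parameters with $\sigma_k=\mu_{k+1}/\mu_k\in(0,1/2]$, consider
\begin{equation}\label{iter}
B^k\Delta z^k=-g(z^k;1-\sigma_k,1-\sqrt{\sigma_k}),\qquad z^{k+1}=z^k+\Delta z^k,
\end{equation}
and let $\Delta\hat z^k$ be the direction obtained with $F'(z^k)$ in place of $B^k$. If $\cJ=\emptyset$, then \eqref{iter} is the damped step $z^{k+1}=z^k-(1-\sigma_k)(B^k)^{-1}F_0(z^k)$, and its unscaled version makes no use of the partition. For such affine-scaling steps with exact Jacobians, see \cite{MW2}. The idea of estimating $\cJ$ and treating its indices separately is due to Mizuno \cite{Miz}.

For $r\ge1$, let $\tau=\tau(q,\nu)$ be the unique root in $(1,\infty)$ of $\tau^{q-1}(\tau-\nu)=1$, and put
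\[
\eta_k=\mu_{k-q+1}\mu_k^\nu/\mu_{k+1}.
\]

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, let $1\le r\le m$ and $K\ge1$. There are $\eta,\bar\mu>0$ such that the following holds for the iteration \eqref{iter} started at any $z^0\in\cN(\mu_0,K)$.
\begin{itemize}
\item[(i)] Let the matrices be scaled and $\sum_k\eta_k\le\eta$. Then $z^k\in\cN(\mu_k,2K)$ and
\[
\dist(\Delta\hat z^k-\Delta z^k,\cT)=\cO(\mu_{k-q+1}\mu_k^\nu)
\]
for all $k$. The iterates converge to a KKT point $z^\infty$, the point $x^\infty$ is a local minimizer of \eqref{IQP}, and $\|z^k-z^\infty\|=\Theta(\mu_k^\nu)$.
\item[(ii)] Let the matrices be scaled, or let them be unscaled and $\cJ=\emptyset$. Let $\mu_0\le\bar\mu$ and
\begin{equation}\label{schedule}
\mu_k=\mu_0^{a_k},\qquad a_k=\frac{\tau^k+k+2q+1}{2q+2}.
\end{equation}
Then $z^k\in\cN(\mu_k,2K)$ for all $k$, the iterates converge to a KKT point $z^\infty$ with $x^\infty$ a local minimizer, and
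\[
\lim_{k\to\infty}\frac{\log\|z^{k+1}-z^\infty\|}{\log\|z^k-z^\infty\|}=\tau.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Part (i) covers any constant reduction factor $\sigma\le1/2$ once $\mu_0$ is small. In part (ii), refreshing half of the rows gives the order $(1+\sqrt5)/2$ with strict complementarity and $(1+\sqrt{17})/4$ without.

The delay of $q-1$ iterations arises because a stored ratio $\bar w_i$, $i\notin\cJ$, soon becomes too large. Lemma~\ref{lem:size} shows that a ratio which is too small does no harm, and this suggests the following \emph{predictive update}. At each iteration $k\ge1$, refresh the next $r$ pairs in cyclic order. For $i\in\cJ$ store $z^k_{[i]}$. For $i\notin\cJ$ store $z^k_{[i]}$ with its small entry multiplied by $\mu_{k+q}/\mu_k$.

\begin{proposition}\label{prop:ahead}
Let $1\le r\le m$ and $K\ge1$. Let $\sigma_k=1/2$ for $k<q$, and let $\sigma_k\in(0,1/2]$ be prescribed arbitrarily for $k\ge q$. Consider \eqref{iter} with scaled matrices and the predictive update, started at $z^0\in\cN(\mu_0,K)$. If $\mu_0$ is sufficiently small, then $z^k\in\cN(\mu_k,2K)$ for all $k$, and $\|z^k-z^\infty\|=\Theta(\mu_k^\nu)$ for a KKT point $z^\infty$. In particular, $\mu_{k+1}=\mu_k^2$, $k\ge q$, gives Q-quadratic convergence. If $\cJ=\emptyset$, then also $\dist(\Delta\hat z^k-\Delta z^k,\cT)=\cO(\mu_k^2)$ for all $k$.
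\end{proposition}
\begin{proof}See Appendix.\end{proof}

As $\sigma_k$ and $\omega(\bar z^k)$ tend to zero, the step approaches a projection onto $z^*+\cT$. The proposition is thus related to the finite termination procedure of Ye \cite{Ye}. Here the iterates stay interior and no new matrix is factorized.

\subsection{Reduced systems}
The scaled matrix is $B=\diag(I,I,\diag(\theta))F'(\bar z)$. To solve $B\Delta z=(0,0,h)$, one therefore replaces $h_i$ by $\bar h_i=h_i/\theta_i$ and solves with $F'(\bar z)$. In condensed form,
\[
(H+A^T\bar S^{-1}\bar\Lambda A)\Delta x=A^T\bar S^{-1}\bar h,\qquad \Delta s=A\Delta x,\qquad \Delta\lambda=\bar S^{-1}(\bar h-\bar\Lambda\Delta s).
\]
The scaling costs a fixed number of operations per constraint. The matrix whose factors are kept changes by rank at most $r$ per iteration, and it retains its sparsity pattern.

\section{Sharpness}\label{sec:sharp}
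The first two examples show that \eqref{EFbound}, as it stands, fails without strict complementarity and fails without linear independence. Both are in the setting of Theorem~\ref{thm:one}, with $F_\mu(z)=0$.

\begin{example}[The scaling cannot be omitted]
Let $H=A=I$ and $b=c=0$, so that $\cJ=\{1,\dots,m\}$ and $\cT=\{0\}$. Then $x=\lambda=s=\sqrt\mu\,e$ and $x^+=\lambda^+=s^+=\frac{1+\sigma}2\sqrt\mu\,e$. Since $(1+\sigma)^2/4>\sigma$, we have $|\Delta\hat x_i^+|=\Theta(\sqrt\mu)$. An unscaled row that is not refreshed gives $\Delta x_i^+=\frac{1+\sigma}2\Delta\hat x_i^+$. For every $r<m$, the error is therefore of the same order $\sqrt\mu$ as the direction.
\end{example}

\begin{example}[The distance to $\cT$ cannot be replaced by the norm]
Let $n=1$, $H=1$, $c=2$, $A=(1\ \ 1)^T$, $b=0$, $r=1$ and $\sigma^+<1$. At $z$ we have $s_i=x$ and $\lambda_i=1+x/2$ for $i=1,2$, and likewise at $z^+$. Moreover, $x^+/x\to\sigma$ as $\mu\to0$. Let the first pair be refreshed. Subtracting the two complementarity rows and using $\Delta\lambda_1^++\Delta\lambda_2^+=\Delta x^+$ gives $\Delta\lambda_1^+-\Delta\lambda_2^+=\kappa\Delta x^+$, where
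\[
\kappa=\frac{2(x-x^+)}{x+x^+}\quad\text{(unscaled)},\qquad \kappa=\frac{w_1(z)-w_1(z^+)}{w_1(z)+w_1(z^+)}\quad\text{(scaled)}.
\]
In both cases $\kappa$ has a positive limit, and the first row gives $|\Delta x^+|=\Theta(\mu)$. By symmetry $\Delta\hat\lambda_1^+=\Delta\hat\lambda_2^+$, so $\|\Delta\hat z^+-\Delta z^+\|=\Omega(\mu)$.
\end{example}

Finally we consider the dependence on the rank. Let $n=m\ge2$ and
\begin{equation}\label{hard}
H=I+ee^T,\qquad A=I,\qquad b=0,\qquad c=e\ \text{ or }\ c=e-e_m.
\end{equation}
Then $z^*=(0,c,0)$, $\cI=\emptyset$ and $\cT=\{0\}$. The first choice of $c$ satisfies all assumptions of \cite{EF}, and the second has $\cJ=\{m\}$. Put $q'=\lceil|\cA|/r\rceil$, with $q'=\infty$ for $r=0$. For the first choice $q'=q$. For the second, $q'=q$ unless $r$ divides $m-1$, in which case $q'=q-1$.

\begin{proposition}\label{prop:sharp}
For problem \eqref{hard}, let $z^k\in\cN(\mu_k,K)$, where $\mu_k$ decreases and $\mu_{k+1}/\mu_k\to0$. Suppose that $\Delta z^k=z^{k+1}-z^k$ satisfies $B^k\Delta z^k=-(0,0,g^k)$ with $g^k_i\le\lambda_i^ks_i^k$ for $i\in\cA$. Here $B^k$ is scaled or unscaled, $\bar z^0=z^0$, and at each iteration at most $r$ stored pairs, chosen by any rule, are replaced by the current ones. Then $r\ge1$, and for large $k$,
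\[
\mu_{k+1}=\Omega(\mu_{k-q'+1}\mu_k^\nu).
\]
Consequently $\log(1/\mu_k)/\tau(q',\nu)^k$ is bounded. If $q'\ge2$, then for large $k$ the Newton direction with the same right-hand side satisfies $\|\Delta\hat z^k-\Delta z^k\|=\Omega(\mu_{k-q'+1}\mu_k^\nu)$.
\end{proposition}
\begin{proof}
For $i\in\cA$ we have $\lambda_i^k-1=s_i^k+e^Ts^k=\Theta(\mu_k^\nu)$. Hence, for large $k$,
\[
-\Delta\lambda_i^k=\Theta(\mu_k^\nu),\qquad \Delta s_i^k\le0,\qquad \lambda_i^j\ge\lambda_i^k\ \text{ for all }j\le k.
\]
Fewer than $|\cA|$ pairs are refreshed in the last $q'-1$ iterations up to $k$. So some pair $i\in\cA$ was last stored at an iteration $j$ with $\mu_j\ge\mu_{k-q'+1}$. For either matrix, $\lambda_i^k\le\tilde\lambda_i\le K$ and $\tilde s_i=\Theta(\mu_j)$. Row $i$ gives
\[
\tilde\lambda_is_i^{k+1}=\tilde\lambda_is_i^k-g_i^k-\tilde s_i\Delta\lambda_i^k\ge\tilde s_i|\Delta\lambda_i^k|,
\]
which is the bound on $\mu_{k+1}$. For $r=0$ this bound contradicts $\mu_{k+1}/\mu_k\to0$. For $r\ge1$ it shows that $\ell_k=\log(1/\mu_k)+C$, with a sufficiently large constant $C$, eventually satisfies $\ell_{k+1}\le\ell_{k-q'+1}+\nu\ell_k$. By induction, $\ell_k/\tau(q',\nu)^k$ is bounded.

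If $q'\ge2$, then $s_i^k\le\tilde s_i/2$ for large $k$. The corresponding entry of $E^k\Delta z^k$ is
\[
(s_i^k-\tilde s_i)\Delta\lambda_i^k+(\lambda_i^k-\tilde\lambda_i)\Delta s_i^k\ge\tfrac12\tilde s_i|\Delta\lambda_i^k|.
\]
The last claim follows because $F'(z^k)(\Delta z^k-\Delta\hat z^k)=E^k\Delta z^k$ and $F'(z^k)$ is bounded.
\end{proof}

The condition on $g^k$ admits \eqref{iter}, and also every right-hand side $-\alpha F_\mu(z^k)$ with $0\le\alpha\le1$ and $\mu\ge0$. In particular, the sequences of Theorem~\ref{thm:conv}(ii) satisfy the hypotheses.

\section{Conclusion}\label{sec:conc}
The error bound of Ek and Forsgren has been extended from the first modified step at a nondegenerate solution to every step, and to convex problems with any kind of degeneracy. The rank now enters the order of the bound, through a delay of $\lceil m/r\rceil-1$ iterations. Every positive rank gives superlinear convergence from one initial factorization, whereas on \eqref{hard} no iteration of the class in Proposition~\ref{prop:sharp} does so with rank zero.

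The results are local and assume exact arithmetic. The convergence results require a feasible starting point, and the constants and the admissible values of $\mu_0$ depend on the problem. We have made no numerical experiments. It remains to be seen whether the scaling \eqref{theta} and the predictive update also reduce the number of short steps observed in \cite{EF} for larger barrier parameters.

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:wide}}
Any two feasible points satisfy $(\lambda-\lambda')^T(s-s')=(x-x')^TH(x-x')\ge0$. Taking for $z'$ a fixed feasible interior point shows that $\lambda$ and $s$ are $\cO(1)$. Taking $z'=z^*$ gives
\begin{equation}\label{gap}
s^T\lambda^*+\lambda^Ts^*+(x-x^*)^TH(x-x^*)=\lambda^Ts.
\end{equation}
Since $\lambda^Ts\le m\kappa\mu$, the vectors $s_\cA$ and $\lambda_\cI$ are $\cO(\mu)$, and $\|H(x-x^*)\|=\cO(\sqrt\mu)$.

Consider the polyhedron of feasible $z'$ with $\lambda',s'\ge0$, $s'_\cA=0$, $\lambda'_\cI=0$ and $Hx'=Hx^*$. It contains $z^*$, and by \eqref{gap} all its members are KKT points. By the choice of $z^*$, they satisfy $z'_{[i]}=0$ for $i\in\cJ$. Hoffman's theorem \cite{Hof} states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\|z_{[i]}\|=\cO(\sqrt\mu)$ for $i\in\cJ$. This proves all the upper bounds in the definition of $\cN(\mu,K)$. The lower bounds follow from $\lambda_is_i\ge\mu/\kappa$. \qed

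\subsection*{Proof of Lemma~\ref{lem:ratio}}
Fix $l\in\cJ$, and put $\zeta=\sqrt{\lambda_ls_l}=\Theta(\sqrt\mu)$ and $p=z/\zeta$. Define $\zeta'$ and $p'$ in the same way from $z'$. For $i\in\cJ$, each of the pairs $p_{[i]}$ and $p'_{[i]}$ has entries $\Theta(1)$ with product $1+\cO(\sqrt\mu)$. By \eqref{decomp}, the vector $d=u/\zeta-u'/\zeta'\in\cL_1$ satisfies $p_{[i]}-p'_{[i]}=d_{[i]}+\cO(\sqrt\mu)$. Subtracting the two products gives
\[
p_{s,i}d_{\lambda,i}+p'_{\lambda,i}d_{s,i}=\cO(\sqrt\mu),\qquad i\in\cJ.
\]
Square this relation, divide by $p_{s,i}p'_{\lambda,i}$ and sum over $\cJ$. The cross terms have a nonnegative sum, since $d\in\cL_1$ implies
\[
\sum_{i\in\cJ}d_{\lambda,i}d_{s,i}=d_\lambda^Td_s=d_x^THd_x=d_x^TH_\rho d_x\ge0.
\]
Thus $d_{[i]}$, and with it $p_{[i]}-p'_{[i]}$, is $\cO(\sqrt\mu)$. The claim follows from $w_i(z)=w_i(p)$ and $w_i(z')=w_i(p')$. \qed

\subsection*{Proof of Theorem~\ref{thm:one}}
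Split the first Newton step according to \eqref{split}. Apply \eqref{size} with $\bar z=z$ to the first term, and Lemma~\ref{lem:key} to the second. This gives
\[
\|z^+-z\|=\cO(\mu^\nu),\qquad z^+_{[i]}=\tfrac{1+\sigma}2z_{[i]}+\cO(\mu),\quad i\in\cJ.
\]
For $i\in\cA$ the Newton equation reads $\lambda_is_i^+=\sigma\mu-s_i(\lambda_i^+-\lambda_i)=\sigma\mu+\cO(\mu^{1+\nu})$, and symmetrically for $i\in\cI$. Hence, for small $\mu$, both $z$ and $z^+$ lie in $\cN(\mu,K')\subset\cC(K'^2)$ for a fixed $K'$, and
\[
\lambda_i^+s_i^+=\sigma\mu+\cO(\mu^{1+\nu})\ \ (i\notin\cJ),\qquad \lambda_i^+s_i^+=\tfrac{(1+\sigma)^2}4\mu+\cO(\mu^{3/2})\ \ (i\in\cJ).
\]
It follows that
\[
F_{\sigma^+\sigma\mu}(z^+)=g\Big(z^+;\,1-\sigma^+,\ \frac12-\frac{2\sigma\sigma^+}{(1+\sigma)^2}\Big)+(0,0,h),\qquad\|h\|=\cO(\mu^{1+\nu}),
\]
and \eqref{sizeN} gives $\|\Delta\hat z^+\|_{z^+}=\cO(\mu^\nu)$. Furthermore, $|w_i(z^+)-w_i(z)|$ is $\cO(\mu)$ for $i\notin\cJ$ and $\cO(\sqrt\mu)$ for $i\in\cJ$. By \eqref{scaled}, $\|F'(z^+)-B^+\|=\cO(\mu)$. In the unscaled case with $\cJ=\emptyset$, this bound follows from $\|z^+-z\|=\cO(\mu)$. Proposition~\ref{prop:point} completes the proof. \qed

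\subsection*{Proof of Theorem~\ref{thm:main}}
All $z^k$, and hence all $\bar z^k$, lie in $\cC(K^2)$. So $F'(z^k)$ and $B^k$ are nonsingular by Lemma~\ref{lem:key}. We verify the hypothesis of Lemma~\ref{lem:greedy}. In case (b) it holds with $\Gamma_1=1$ and $\Gamma_2=K$, by the triangle inequality.

In case (a), write $w_i^l=w_i(z^l)$. Let $\chi_i^l=1$ for $i\notin\cJ$ and $\chi_i^l=\sqrt{\mu_l}$ for $i\in\cJ$, so that $\chi_i^l$ is nonincreasing in $l$. By \eqref{scaled},
\[
\epsilon_i(j,l)=\Theta\big(\chi_i^l\,|w_i^l-w_i^j|\big).
\]
For $l\le l'$ we have $\chi_i^l|w_i^{l'}-w_i^l|\le K^2\mu_l$. For $i\in\cJ$ this follows from (a), and for $i\notin\cJ$ it holds because both ratios lie in $(0,K^2\mu_l]$. Therefore
\[
\epsilon_i(j,l')=\cO\big(\chi_i^l|w_i^l-w_i^j|+\chi_i^l|w_i^{l'}-w_i^l|\big)=\cO\big(\epsilon_i(j,l)+\mu_l\big).
\]

In both cases Lemma~\ref{lem:greedy} gives $\|E^k\|=\cO(\mu_{k-q+1})$, and Proposition~\ref{prop:point} gives \eqref{mainrel}. For $f=-F_{\sigma\mu_k}(z^k)$, \eqref{split} and \eqref{sizeN} yield $\|\Delta\hat z^k\|_{z^k}=\cO((1-\sigma)\mu_k^\nu+\sigma\delta_k)$, which proves \eqref{mainabs}. If $\cJ=\emptyset$ and $\cT=\{0\}$, then \eqref{keymax} improves the second bound of \eqref{sizeN} to $\cO(\|h\|)$, which proves the last statement. \qed

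\subsection*{Proof of Theorem~\ref{thm:conv}}
\emph{One step.} Define the relative deviations of step $k$ as the numbers
\[
\frac{s_i^{k+1}}{\sigma_k^{\pi_i}s_i^k}-1,\qquad \frac{\lambda_i^{k+1}}{\sigma_k^{1-\pi_i}\lambda_i^k}-1,\qquad i=1,\dots,m.
\]
Let $\xi_k$ be their largest modulus, and $\xi_k^\cJ$ their largest modulus over $i\in\cJ$. If $\sum_{j<k}\xi_j\le1/2$, then $\prod_{j<k}(1-\xi_j)\ge1/2$ and $\prod_{j<k}(1+\xi_j)\le2$. Since the steps lie in $\cL$,
\begin{equation}\label{stay}
\sum_{j<k}\xi_j\le\tfrac12\quad\Longrightarrow\quad z^j\in\cN(\mu_j,2K),\quad j=0,\dots,k.
\end{equation}

Suppose that $\mu_k\le\hat\mu(2K)$, $z^k\in\cN(\mu_k,2K)$, $\bar z^k\in\cC(4K^2)$ and $B^k$ is scaled. Put $\psi_k=\omega(\bar z^k)\mu_k^\nu/\mu_{k+1}$. We apply Lemma~\ref{lem:size} with $\alpha=1-\sigma_k$ and $\beta=1-\sqrt{\sigma_k}$, so that $|\alpha-\beta|\le\sqrt{\sigma_k}$. Since $\|\Delta z^k\|=\cO(\mu_k^\nu)$, the large entries have relative deviations $\cO(\mu_k^\nu)$. For $i\in\cA$, row $i$ of \eqref{iter} reads
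\[
s_i^{k+1}=\sigma_ks_i^k-w_i(\bar z^k)\Delta\lambda_i^k,
\]
so the relative deviation of the small entry is $\cO(\psi_k)$. The case $i\in\cI$ is symmetric. For $i\in\cJ$, division of the second bound in \eqref{size} by $\sqrt{\mu_{k+1}}$ gives relative deviations $\cO(\sqrt{\mu_k}+\psi_k\sqrt{\mu_{k+1}})$. Thus there is a $C_0\ge1$, depending only on $K$ and the problem, such that
\begin{equation}\label{onestep}
\|\Delta z^k\|\le C_0\mu_k^\nu,\qquad \xi_k\le C_0(\mu_k^\nu+\psi_k),\qquad \xi_k^\cJ\le C_0(1+\psi_k)\sqrt{\mu_k}.
\end{equation}

\emph{Part (i).} Put $K'=128K^2C_0$. Let $C$ be the constant of Theorem~\ref{thm:main} for $K'$, and put $C_1=4K^2+2KC$. Note that $\mu_k^\nu\le\eta_k$. Choose $\eta$ so small that $C_0(1+C_1)\eta\le1/2$ and $\eta^{1/\nu}\le\hat\mu(K')$. Then $\mu_0\le\hat\mu(K')$.

We prove by induction that $z^k\in\cN(\mu_k,2K)$ and $\psi_k\le C_1\eta_k$. Assume this for all $j<k$. By \eqref{onestep}, $\sum_{j<k}\xi_j\le C_0(1+C_1)\eta\le1/2$, so $z^k\in\cN(\mu_k,2K)$ by \eqref{stay}. For $j<k$ we have $\psi_j\le1$ and $\xi_j^\cJ\le1/2$. Hence, for $i\in\cJ$,
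\[
|w_i(z^{j+1})-w_i(z^j)|\le4K^2\cdot4\xi_j^\cJ\le32K^2C_0\sqrt{\mu_j}.
\]
Since $\sum_{l\ge j}\sqrt{\mu_l}\le4\sqrt{\mu_j}$, the points $z^0,\dots,z^k$ satisfy case (a) of Theorem~\ref{thm:main} with the constant $K'$. Thus $\|E^k\|\le C\mu_{k-q+1}$, and \eqref{scaled} gives
\[
\omega(\bar z^k)\le4K^2\mu_k+2K\|E^k\|\le C_1\mu_{k-q+1}.
\]
This is $\psi_k\le C_1\eta_k$, and the induction is complete. The bound on the error of the direction follows from \eqref{mainrel} and \eqref{sizeN}.

By \eqref{onestep} and $\sigma_k\le1/2$, the iterates converge and $\|z^k-z^\infty\|=\cO(\mu_k^\nu)$. The limit is feasible, its small entries vanish and its large entries are positive, so it is a KKT point. Some small entry of $z^k$ is at least $\mu_k^\nu/(2K)$, which gives the lower bound on $\|z^k-z^\infty\|$. Finally, let $s=Ax-b\ge0$. Since $H_\rho$ is positive semidefinite, the objective value at $x$ minus that at $x^\infty$ is at least $s_\cA^T\lambda_\cA^\infty-\frac\rho2\|s_\cA\|^2$. This is nonnegative for $x$ near $x^\infty$.

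\emph{Part (ii), scaled matrices.} The expression for $a_k$ in \eqref{schedule} is increasing over all integers $k$, and $a_0=1$. By the definition of $\tau$, and since $\nu\ge1/2$,
\[
a_{\max\{k-q+1,0\}}+\nu a_k-a_{k+1}\ge a_{k-q+1}+\nu a_k-a_{k+1}=\frac{\nu(k+2q+1)-q}{2q+2}\ge\frac{\nu(k+1)}{2q+2}.
\]
With $\varepsilon=\mu_0^{\nu/(2q+2)}$ we obtain $\eta_k\le\varepsilon^{k+1}$. Also $\sigma_k\le\varepsilon$. Hence part (i) applies for small $\mu_0$, and the limit follows from $a_{k+1}/a_k\to\tau$.

\emph{Part (ii), unscaled matrices.} Here $\nu=1$. We show by induction that
\begin{equation}\label{unscaled}
\|\Delta z^k\|\le D^{k+1}\mu_k,\qquad \xi_k\le D^{k+1}\eta_k,
\end{equation}
for a constant $D\ge1$ specified below, provided that $\mu_0\le\hat\mu(2K)$ and $D\varepsilon\le1/3$. The implied constants in this argument do not depend on $D$.

Assume \eqref{unscaled} for all $j<k$. Then $\sum_{j<k}\xi_j\le\sum_{j\ge0}(D\varepsilon)^{j+1}\le1/2$, so \eqref{stay} applies. Moreover, $\|z^l-z^j\|\le2D^k\mu_j$ for $j\le l\le k$. Lemma~\ref{lem:greedy} therefore gives $\|E^k\|\le4D^k\mu_{k-q+1}$. By \eqref{onestep}, applied with stored vector $z^k$, the Newton step $\Delta\hat z^k$ has norm $\cO(\mu_k)$ and relative deviations $\cO(\eta_k)$. By Proposition~\ref{prop:point}, the small entries of $\Delta z^k-\Delta\hat z^k$ are
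\[
\cO(D^k\mu_{k-q+1}\mu_k)=\cO(D^k\eta_k\mu_{k+1}).
\]
A pair stored at iteration $j$ has $\epsilon_i(j,k)\le2D^k\mu_j$, and both its entries are at least $\mu_j/(2K)$. Applying \eqref{keymin} to $B^k(\Delta z^k-\Delta\hat z^k)=E^k\Delta\hat z^k$ thus gives $\|\Delta z^k-\Delta\hat z^k\|=\cO(D^k\mu_k)$, which controls the large entries. Altogether, $\|\Delta z^k\|\le C_2D^k\mu_k$ and $\xi_k\le C_2D^k\eta_k$, where $C_2\ge1$ depends only on $K$ and the problem. The choice $D=C_2$ completes the induction.

Since $D\sigma_k\le1/3$, the iterates converge and $\mu_k/(2K)\le\|z^k-z^\infty\|\le2D^{k+1}\mu_k$. The limit has the stated properties by the argument in part (i). Finally, $\log\|z^k-z^\infty\|=a_k\log\mu_0+\cO(k+1)$, which gives the order $\tau$. \qed

\subsection*{Proof of Proposition~\ref{prop:ahead}}
Let $\mu_0\le\hat\mu(2K)$, and suppose that $z^j\in\cN(\mu_j,2K)$ for $j\le k$. Decreasing the small entry of a pair $i\notin\cJ$ preserves the conditions that define $\cC(4K^2)$. Hence $\bar z^k\in\cC(4K^2)$, and \eqref{onestep} applies.

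If $k<q$, then $\omega(\bar z^k)\le4K^2\mu_0\le4K^22^q\mu_{k+1}$. If $k\ge q$, then every pair was stored at an iteration $j\ge k-q+1\ge1$, so $w_i(\bar z^k)\le4K^2\mu_{j+q}\le4K^2\mu_{k+1}$ for $i\notin\cJ$. In both cases $\psi_k=\cO(\mu_k^\nu)$, and so $\xi_k=\cO(\mu_k^\nu)$. The same holds at all earlier steps. For small $\mu_0$ we get $\sum_{j\le k}\xi_j\le1/2$, and \eqref{stay} continues the induction.

Convergence and $\|z^k-z^\infty\|=\Theta(\mu_k^\nu)$ follow as in Theorem~\ref{thm:conv}(i). If $\cJ=\emptyset$, then \eqref{scaled} gives $\|E^k\|=\cO(\omega(z^k)+\omega(\bar z^k))=\cO(\mu_k)$. The last claim follows from Proposition~\ref{prop:point} and \eqref{sizeN}. \qed

\end{document}
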